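# Dynamics of Learning with Restricted Training Sets: Universality of Fixed On-Line Rules

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider on-line learning in a single perceptron with $N$ inputs, trained from zero weights on $p=\alpha N$ recycled Gaussian examples with finitely many possible answers. The rule and the learning rate are fixed, and there is no weight decay, penalty or auxiliary memory. We prove that for $N\to\infty$ this process is universal. Take any finite list of outputs of first-order algorithms, meaning finitely many iterations with unrestricted memory, bounded Lipschitz operations on the examples and linear operations on the weights. Then one smooth bounded rule makes the weights visit these outputs in order, with any prescribed accuracy and confidence, whatever the teacher. The process builds its own clock out of a small part of the training set. For teachers that depend on one direction, this determines the possible learning curves of bounded Lipschitz rules, up to approximation and a choice of time unit. The only constraint is $R^2\le q_\star Q$, where $q_\star$ is the squared overlap of Bayes-optimal message passing. The rules are artificial, and their learning times are very large, although independent of $N$.

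PACS: 87.10.+e, 02.50.-r, 05.20.-y

**Contents.** 1 Introduction. 2 From Algorithms to Learning Rules. 3 From Microscopic to Reduced Laws. 4 Summary of the Theory and Connection with Optimal Generalization. 5 Discussion. A Estimates for the Training Set.

## 1 Introduction

The dynamics of learning from a recycled training set can by now be calculated for a given rule. Coolen and Saad [1] posed the problem for an arbitrary bounded rule $\mathcal G$. Their observables were the overlaps $Q$ and $R$ and the joint field distribution $P[x,y]$, and they closed the equations by dynamical replica theory. Heimel and Coolen [2] obtained two-time equations from a generating functional. For smooth rules, equations of that type have been proved for gradient flow [3] and for on-line learning [4].

These theories leave the inverse question open: as $\mathcal G$ varies, which macroscopic behaviour can occur at all?

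Without recycling, the best rule is found by a variational calculation [5]. With recycling, the natural comparison is with general first-order methods, which store earlier iterates and change their non-linearity at every step. Their smallest error is that of Bayes-optimal approximate message passing (AMP) [6, 7]. Minimizing a well-chosen cost function reproduces this error in special cases, such as the noise-free perceptron [8] and log-concave models [9]. One can also add the memory terms of AMP to gradient descent by hand [10]. The universality theorems of [11, 12] write a program into a specially built network or a high-dimensional cost function.

The on-line process of [1] appears to lack these resources. It stores one vector. An update sees only the field and the answer of one example, and it knows neither the time nor which example is being presented.

We prove that these restrictions cost nothing except time. For Gaussian inputs and zero initial weights, a fixed rule reproduces any finite sequence of outputs of the first-order algorithms defined in section 2.1 (Theorem 1). For a teacher depending on one direction, every continuous curve $(Q,R)$ allowed by the AMP bound can therefore be approximated by a learning curve, and no bounded Lipschitz rule violates that bound (Theorem 2). The construction has three ingredients.

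* *Scale selects the instruction.* The rule acts differently on different decades of the field. An intermediate result is loaded at a large scale, used, and then subtracted. This is Bennett's idea of uncomputation [13].
* *A few examples keep time.* A small cohort of examples carries very large fields, and its cross-talk sets the scale seen by all the others. An on-line update moves the field of the presented example by a finite amount, which is the jump term of [1]. The cohort can therefore move both up and down between scales.
* *The cohort recruits itself.* Examples join it when their field is almost zero. This is common at the start and becomes rare once the cohort's cross-talk has grown.

Section 2 constructs the rule and solves a reduced dynamics with an ideal cohort. Section 3 shows that the microscopic process creates a cohort and follows the reduced dynamics. Section 4 draws the consequences for learning curves. The estimates on the random training set are in the Appendix.

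## 2 From Algorithms to Learning Rules

### 2.1 Definitions

The questions $\xi^1,\dots,\xi^p$, with $p=\alpha N$, are independent standard Gaussian vectors in $\mathbb R^N$. The answer $s^\mu$ lies in a fixed finite set. It is a measurable function of $\xi^\mu$ and of independent noise. This function, the teacher, is arbitrary and may depend on $N$.

Learning starts from $J(0)=0$. At the points of a Poisson process of rate $N$, an example $\mu$ is drawn uniformly and
$$J\to J+\frac{\eta}{N}\,\xi^\mu\,\mathcal G[J\cdot\xi^\mu,s^\mu].\tag{1}$$
We absorb $\eta>0$ into $\mathcal G$. In the time $\tau=t/\alpha$, the examples are presented independently at rate one.

For $h\in\mathbb R^N$ and $f\in\mathbb R^p$ we write
$$(Xh)_\mu=\xi^\mu\cdot h,\qquad X^*f=\frac1p\sum_\mu f_\mu\xi^\mu,\qquad \|f\|^2=\frac1p\sum_\mu f_\mu^2,\qquad K_{\mu\nu}=\frac{\xi^\mu\cdot\xi^\nu}{N}.$$
Functions act on vectors in $\mathbb R^p$ component by component. Constants depending only on $\alpha$ are denoted by $C_\alpha$ and $c_\alpha$. Estimates and expectations are restricted to the event $\Omega$ of Appendix A.1. Its probability tends to one, and on it $\|X\|\le\Lambda=2+\alpha^{-1/2}$.

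A *first-order algorithm* is a finite recursion
$$h_k=X^*\varphi_k(Xh_1,\dots,Xh_{k-1},s),\tag{2}$$
where the $\varphi_k$ are bounded, Lipschitz in the fields, and independent of $N$. A *first-order vector* is a fixed linear combination of the $h_k$.

**Theorem 1.** *Fix $\alpha,\eta,\varepsilon>0$ and first-order vectors $h^{(1)},\dots,h^{(n)}$. There are a rule $\mathcal G[x,s]$, smooth and compactly supported in $x$, and a time $t_\star$, both independent of $N$ and of the teacher, with the following property. For all large $N$, with probability at least $1-\varepsilon$,*
$$|J(t)-h^{(j)}|\le\varepsilon\qquad\text{for all } j\le n\text{ and all } t\in[(j-1+\varepsilon)t_\star,\ jt_\star].$$

The proof occupies the rest of this section and the next. We assume $\varepsilon\le\frac12$. All estimates are uniform in the teacher.

### 2.2 Programs with One Register

Call a vector *simple* if it is obtained from $0$ by finitely many sums and operations $h\mapsto X^*\varphi(Xh,s)$, where $\varphi$ is smooth and bounded with bounded derivative. Simple vectors form a linear space, and each is bounded on $\Omega$.

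**Lemma 1.** *Every first-order vector can be approximated by a simple vector to any accuracy, uniformly on $\Omega$.*

*Proof.* We use induction in (2). Since $\varphi_k$ is Lipschitz, we may take $h_1,\dots,h_{k-1}$ to be simple. By Chebyshev's inequality, the fields of all but a fraction $C/r^2$ of the examples lie in $[-r,r]^{k-1}$. By periodic extension and Fejér's theorem, $\varphi_k(\cdot,s)$ is a uniform limit on this cube of trigonometric polynomials bounded everywhere by $\sup|\varphi_k|$. Each term of such a polynomial depends on a single field $X(\sum_j\theta_jh_j)$. ∎

It therefore suffices to reach simple targets with accuracy $\varepsilon/2$.

For a simple vector $h=\sum_iX^*\varphi_i(Xh_i,s)$, we define the procedure "add $ch$" recursively. For $h=0$ it is empty. Otherwise, for each $i$ in turn, it introduces a new scale $M$ and does the following:

1. add $Mh_i$;
2. execute one *instruction*, which adds $cX^*\varphi_i(Xh_i,s)$ to the register;
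3. add $-Mh_i$.

The instructions inside steps 1 and 3 are the descendants of the one in step 2.

Our program starts with the register at $h^{(0)}=0$. For $j=1,\dots,n$ it adds $h^{(j)}-h^{(j-1)}$ and then pauses. Suppose that this takes $m_j$ instructions, and put $m=\sum_jm_j$. Number the instructions $k=1,\dots,m$ so that each precedes its descendants. This is not the order of execution.

Instruction $k$ has its own scale $M_k$ and adds
$$d_k=c_kX^*\varphi_k(Xh_k,s),$$
where $h_k$ is simple and $|c_k|$ is either $1$ or the scale of an ancestor. We take $1=M_0<M_1<\dots<M_m$. Just before instruction $k$, the register contains
$$M_kh_k+r_k,\qquad\text{with}\quad |r_k|+|d_k|\le CM_{k-1}.\tag{3}$$
Indeed, every completed step 1 has been cancelled by its step 3, except those of $k$ and its ancestors. The constant $C$ does not depend on the scales.

### 2.3 Choice of the Rule

Lemma 5 will supply constants $r_-<1<r_+$ which depend only on $\alpha$ and $\varepsilon$. Put $L=(m+2)/\varepsilon$, and take $\varepsilon_1$ small in terms of these data and the program. Then choose
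$$b_0,\ a_1,\ M_1,\ b_1,\ \dots,\ a_m,\ M_m,\ b_m,\ V_\infty\tag{4}$$
in this order, each sufficiently large in terms of $\varepsilon_1$ and its predecessors.

**The force.** Put $b_{m+1}=4b_m$. Let $\chi_k$ be a smooth cut-off with values in $[0,1]$ and $|\chi_k'|\le C/b_{k-1}$. It equals one for $2b_{k-1}\le|x|\le b_k$ and vanishes outside $b_{k-1}<|x|<2b_k$. Define
$$F(x,s)=\sum_{k=1}^m\chi_k(x)\,c_k\,\varphi_k(x/M_k,s)+\chi_{m+1}(x).$$
Let $f_k$ be the largest of $1$ and the numbers $|c_j|\sup|\varphi_j|$ with $j\le k$. It involves only $M_1,\dots,M_{k-1}$. Hence (4) ensures that $|\partial_xF|\le\varepsilon_1$. Also $F=0$ for $|x|\le b_0$, and $F=1$ for $2b_m\le|x|\le4b_m$.

**The track.** The clock runs through a list of *stretches*. Stretch $i$ leads from $\pi_i$ to $2\pi_i$ at speed $V_i$, after which the clock jumps to $\pi_{i+1}$. In the order of execution, each instruction and each pause is given a slow stretch followed by a fast one:

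| | slow stretch $(\pi,V)$ | fast stretch $(\pi,V)$ |
|---|---|---|
| instruction $k$ | $(a_k,\ a_k)$ | $(8a_k,\ V_\infty)$ |
| pause $j$ | $(a'_j,\ a'_j/L_j)$ | $(8a'_j,\ V_\infty)$ |

Here $a_j'=64^{-j}\varepsilon/\sqrt{r_+}$ and $L_j=L-m_j+\delta_{j1}$. The intervals $[\pi_i/2,3\pi_i]$ are disjoint, and
$$|\pi_{i+1}-2\pi_i|\le12LV_i.\tag{5}$$
The fast stretches are included only to obtain (5). We put $\Pi=3\max_i\pi_i$ and give the last stretch a jump of zero.

**The rule.** Four parameters remain: $T$ and $Z$ are large, and $\tau_0$ and $\gamma$ are small. Put
$$\lambda=\pi_1\tau_0^{3/2},\qquad\omega=\pi_1\tau_0^{1/2}Z^{-2},\qquad v=x/Z,$$
and define
$$\mathcal G[x,s]=\frac{F(x,s)}{\alpha T}+Z\,\Gamma(x),\qquad
\Gamma(x)=\begin{cases}
\lambda&|x|\le\omega\quad\text{(window)}\\
\lambda&\lambda/2\le v<5\lambda/2\quad\text{(rungs 1, 2)}\\
\pi_1-3\lambda&5\lambda/2\le v\le7\lambda/2\quad\text{(rung 3)}\\
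V_i/T&\pi_i/2\le v<2\pi_i\\
\pi_{i+1}-2\pi_i&2\pi_i\le v\le3\pi_i\\
0&\text{otherwise.}
\end{cases}\tag{6}$$
Finally we smooth each discontinuity of $\Gamma$ inside a *layer* of $x$-width $\gamma$, leaving the window intact and keeping $|\Gamma|\le\Pi$. For large $Z$ the two terms of $\mathcal G$ have disjoint supports.

Sets of examples with fields of order $Z$ are measured by
$$\|f\|_Z^2=\frac{Z^2}{N}\sum_\mu f_\mu^2,\qquad\mathfrak m(S)=\|1_S\|_Z^2 .$$
We call $\mathfrak m(S)$ the *mass* of $S$. Note that $\|Xh/Z\|_Z\le C_\alpha|h|$.

### 2.4 Solution of the Reduced Dynamics

Let $A$ be a set of examples with mass $\kappa^2\in[r_-,r_+]$, and put
$$e=(N|A|)^{-1/2}\sum_{\mu\in A}\xi^\mu .$$
In the slow time $\sigma=\tau/T$, the *reduced dynamics* in stretch $i$ is
$$\bar J=\bar W+\kappa\bar\ell e,\qquad\frac{d\bar W}{d\sigma}=X^*[1_{A^c}F(X\bar J,s)],\qquad\frac{d\bar\ell}{d\sigma}=V_i .\tag{7}$$
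It starts from $\bar W=0$ and $\bar\ell=\pi_1$. The clock reading is $\bar v=\bar\ell+\bar\rho$, where $\bar\rho=e\cdot\bar W/\kappa$ is the average of $X\bar W/Z$ over $A$. At the *switching time* $\sigma_i$ when $\bar v$ reaches $2\pi_i$, we add $\pi_{i+1}-2\pi_i$ to $\bar\ell$.

**Lemma 2.** *Let $\theta>0$ and let $Z$ be large. With probability tending to one, the following hold simultaneously for all such sets $A$.*

1. *$|d\bar\rho/d\sigma|\le\frac12\min_iV_i$.*
2. *Every $\sigma\in[(j-1+\varepsilon)L,jL]$ is at distance at least $\frac12$ from the switching times, and $|\bar J(\sigma)-h^{(j)}|\le\varepsilon/4$ there.*
3. *$\|1_A(X\bar W/Z-\bar\rho)\|_Z\le\theta$ for all $\sigma\le nL$.*

*Proof.* There are at most $\exp(CNZ^{-2}\log Z)$ sets $A$. It therefore suffices, for a fixed $A$, to bound the failure probability on $\Omega$ by $e^{-cN}$, with $c$ independent of $Z$.

Run the program with the examples in $A$ deleted. Since the $\varphi_k$ are bounded and Lipschitz, this changes each of its vectors by $O(1/Z)$, and (3) still holds. In this proof we use these modified vectors, and norms of forces are taken over $A^c$.

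The vector $\sqrt N e$ is standard Gaussian and independent of the remaining examples. Outside an event of probability $e^{-cN}$ we thus have $|e|\le2$, and the product of $e$ with each $d_k$ and each register value is at most $\varepsilon_1$ in modulus. Outside another such event,
$$\frac1p\,\#\{\mu\notin A:\ |\xi^\mu\cdot(M_kh_k+ue)|\le2b_{k-1}+\sqrt{a_k}\}\le C\,\frac{b_{k-1}+\sqrt{a_k}}{a_k}\tag{8}$$
for all $u\in[\sqrt{r_-}\,a_k,\ 16\sqrt{r_+}\,a_k]$. To obtain (8), majorize the indicator by a Lipschitz bump of twice the width. The mean over $e$ obeys the bound because the Gaussian density is bounded. The sum is Lipschitz in $e$ and $u$, so Gaussian concentration and a finite grid of values of $u$ complete the argument.

Suppose that, up to the present time, $\bar W$ has stayed within distance one of the segment joining the register values before and after the current instruction or pause. We have $\bar J=\bar W-(e\cdot\bar W)e+\kappa\bar ve$. During instruction $k$, equation (3) therefore gives
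$$\bar J=M_kh_k+\kappa\bar ve+O(M_{k-1}).$$
It follows that
$$\|F(X\bar J,s)-c_k\varphi_k(Xh_k,s)\|\le\frac{C|c_k|a_k}{M_k}+Cf_k\left[\frac{b_{k-1}+\sqrt{a_k}+M_{k-1}^2}{a_k}\right]^{1/2}+C\max_{k\le j\le m}\frac{f_{j+1}M_j}{b_j},$$
with $C$ independent of the scales. The three terms arise as follows.

* The first comes from replacing $\bar J/M_k$ by $h_k$.
* The second covers the examples with $|x|\le2b_{k-1}$, by (8) and Chebyshev's inequality.
* The third covers $|x|>b_k$. If $j\le m$ is the largest index with $b_j<|x|$, then $|F|+|c_k\varphi_k|\le3f_{j+1}|x|/b_j$. Moreover $\|X\bar J\|\le CM_k$.

By the order of choice in (4), we get $|d\bar W/d\sigma-d_k|\le\varepsilon_1$. During a pause $|\bar J|\le C$, so $|d\bar W/d\sigma|\le C\varepsilon_1$. In both cases $|d\bar\rho/d\sigma|\le C\varepsilon_1$. This gives statement 1, since the smallest speed belongs to a pause and does not depend on $\varepsilon_1$.

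The slow stretch of instruction $k$ lasts $1+O(1/a_k)$, so it adds $d_k+O(\varepsilon_1)$ to $\bar W$. The slow stretch of pause $j$ lasts $L_j+O(\varepsilon_1)$. For large $V_\infty$, the fast stretches contribute $O(\varepsilon_1)$ to both time and displacement. The total errors are thus $O(\varepsilon_1)$, and the supposition above never fails.

Pause $j$ ends at $jL+1+O(\varepsilon_1)$, and $|\kappa\bar ve|\le\varepsilon/16$ on its slow stretch. This gives statement 2.

For statement 3, note that $\bar W$ depends on the questions in $A$ only through their sum. Their deviations from their mean are independent of that sum. At a fixed time, the square of the norm in statement 3 is therefore distributed as $|\bar W|^2\chi^2_{|A|-1}/N$. Since $|A|/N\le r_+/Z^2$, it exceeds $\theta^2/4$ with probability at most $e^{-cN}$. A finite grid of times suffices, because $\bar W$ has bounded speed. ∎

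## 3 From Microscopic to Reduced Laws

### 3.1 Occupation Times and Cross-Talk

We take the limits in the order
$$N\to\infty,\qquad\gamma\to0,\qquad Z\to\infty,\qquad\tau_0\to0,\qquad T\to\infty .\tag{9}$$
A quantity is *negligible* if it tends to zero in probability in this iterated limit. We write $o_Z(1)$ for a quantity that already vanishes after the first three limits. From now on, $C$ and $c$ may depend on everything except the five parameters in (9).

Split $J=W+U$ according to the two terms in (6). Let $\ell_\mu$ be the sum of the values of $\Gamma$ over the presentations of $\mu$ so far, and let $\ell_\mu^*$ be the running maximum of $|\ell_\mu|$. Then
$$U=\frac ZN\sum_\mu\ell_\mu\xi^\mu,\qquad|U|\le C_\alpha\|\ell\|_Z,\qquad v=\frac{XJ}{Z}=K\ell+\frac{XW}{Z}.\tag{10}$$
Let $\tau_*$ be the first time at which one of the following occurs:

* the mass of $\{\mu:\ell_\mu^*>0\}$ reaches $r_+$;
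* $\|\ell^*\|_Z+|W|$ reaches $3\Pi\sqrt{r_+}+\Lambda nL\sup|F|+1$;
* $\tau\ge1$ and $|J|\le c_*$, for a constant $c_*>0$ fixed in section 3.3;
* $\tau=TnL$.

We work up to $\tau_*$, and show at the end that the last alternative is the one that occurs.

For a predictable $f(\tau)\in\mathbb R^p$, let $Y$ be the sum of $\xi^\mu f_\mu/N$ over presentations. Its drift is $\alpha X^*f$, and its martingale part has variance rate at most $2\alpha\|f\|^2$. Hence
$$\mathbb E\sup_{[0,\tau]}|Y|^2\le C_\alpha(1+\tau)\,\mathbb E\int_0^\tau\|f\|^2 .\tag{11}$$
The martingale part of $W$ has second moment $O(1/T)$.

Define
$$\mathcal D=\frac1N\sum_\mu\mathcal G^2[x_\mu,s^\mu],\qquad\mathcal B(\tau)=\mathbb E\int_0^{\tau\wedge\tau_*}\mathcal D,$$
where $x=XJ$. Up to the unit of time, $\mathcal D$ is the diffusion constant in the equation for $P[x,y]$ in [1]. After an example first receives a non-zero $\Gamma$, its further presentations form a fresh Poisson process. Therefore
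$$\mathcal B(TnL)\le C(T).\tag{12}$$

The next lemma is the classical occupation estimate for diffusions [14], applied directly at finite $N$.

**Lemma 3.** *Let $P_\tau(I)$ be the fraction of fields in a fixed interval $I$. As $N\to\infty$,*
$$\mathbb E\int_0^{\tau\wedge\tau_*}\mathcal D\,P(I)\le C_\alpha|I|\sqrt{(1+\tau)\mathcal B(\tau)}+o(1).$$

*Proof.* Take a convex $\psi$ with $|\psi'|\le3|I|$ and with $\psi''=1$ on the concentric interval of length $3|I|$. Put $\Psi=p^{-1}\sum_\mu\psi(x_\mu)$.

A presentation of $\nu$ changes $x_\mu$ by $K_{\mu\nu}\mathcal G_\nu$. For $\mu\neq\nu$ and large $N$, this is smaller than $|I|$ in modulus. By convexity, the drift of $\Psi$ is at least
$$\frac1p\sum_\mu\psi'(x_\mu)(K\mathcal G)_\mu+\frac1{2p}\sum_{\mu:\,x_\mu\in I}\ \sum_{\nu\ne\mu}K_{\mu\nu}^2\mathcal G_\nu^2 .$$
The first term is at least $-C_\alpha|I|\sqrt{\mathcal D}$. The second is $\frac12\mathcal DP(I)+o(1)$, by property (c) of $\Omega$. The total change of $\Psi$ is at most $3|I|\,\|XJ\|$, which is controlled by (11). ∎

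The second estimate says that almost every example feels only weak cross-talk compared with its own past displacement. It is proved in Appendix A.3.

**Lemma 4.** *Let $\mathcal S(\tau)=\{\mu:\ |v_\mu-\ell_\mu|>(\lambda+\ell_\mu^*)/100\}$. On $\{\tau\le\tau_*\}$ the mass of $\mathcal S(\tau)$ is at most $C/\lambda^2$, and for each fixed $\tau$ it is $o_Z(1)$.*

We call a presentation of $\mu$ an *accident* in each of the following cases.

**(a)** The field lies in a layer. The examples not yet presented form a fraction at least $\frac12e^{-TnL}$ of the training set, with probability tending to one. Given $J$, their fields are independent and $N(0,|J|^2)$. Those in the window bound $\mathcal D$ from below, independently of $\gamma$. By Lemma 3, the expected mass of these accidents vanishes as $\gamma\to0$.

**(b)** $\mu\in\mathcal S(\tau)$. By Lemma 4 and bounded convergence, the expected mass is $o_Z(1)$.

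**(c)** $\tau>1$ and the field lies in the window. Now $c_*\le|J|\le C$. The unpresented examples with $2b_m\le|x|\le4b_m$ give $\mathcal D\ge c(T)>0$, with probability tending to one as $N\to\infty$. By Lemma 3 and (12), the expected mass is at most $C(T)Z^2\omega=C(T)\pi_1\tau_0^{1/2}$.

A fourth type is added in section 3.3.

Before its first accident an example has $\ell^*_\mu\le3\Pi$. Indeed, a non-zero $\Gamma$ requires $|v_\mu|\le\Pi$, so after such an update $|\ell_\mu|\le2\Pi+(\lambda+\ell_\mu^*)/100$.

After its first accident, $\ell_\mu$ changes by at most $\Pi$ at each point of a fresh Poisson process. The examples with accidents therefore contribute to $\mathbb E\|\ell^*\|_Z^2$ and to the clock part of $\mathcal B$ at most $C(T)$ times their expected mass. By (9), this is negligible, and for $\tau\le1$ it is $o_Z(1)$. In particular, the second stopping criterion has vanishing probability.

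### 3.2 Formation of the Cohort

An example without accidents is *recruited* when it is presented in the window with $\ell^*_\mu=0$. Without an accident, this is the only way to acquire $\ell_\mu\ne0$. Successive presentations then give
$$\ell_\mu=\lambda,\ 2\lambda,\ 3\lambda,\ \pi_1,\ \pi_1+V_1/T,\ \dots$$
The *cohort* $A$ consists of the examples recruited by $\tau=1$.

**Lemma 5.** *There are $r_\pm$, depending only on $\alpha$ and $\varepsilon$, such that the following holds in the limit (9) with probability at least $1-\varepsilon/2$. We have $\tau_*\ge1$ and $r_-\le\mathfrak m(A)\le r_+/2$, and members of total mass at least $c_\alpha r_-$ have left rung 3 by $\tau=1$.*

*Proof.* Let $\tau\le1$. Consider a recruit with $k$ further presentations and no accident. The sum of its values of $\Gamma^2$ is at most
$$3\lambda^2+\pi_1^2k\,1_{k\ge3}+\Pi^2k\,1_{k>T/2}.$$
For large $T$ the mean is at most $C_\alpha\pi_1^2(\tau_0^3+\tau^3)$. The force $F$ contributes at most $C_\alpha|J|^2$ to $\mathcal D$. Using (11) and Gronwall's inequality, we find
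$$\mathcal B(\tau)\le C_\alpha r_+\pi_1^2(\tau_0^3+\tau^3)+o_Z(1).\tag{13}$$

*Lower bound.* Stop also when the recruited mass reaches $r_-$. Then (13) holds with $r_-$ in place of $r_+$. By (11), $|J|\le\lambda$ up to this time or $\tau_0$, except with probability $C_\alpha r_-+o_Z(1)$.

At first presentations, the standardized fields $\xi^\mu\cdot J/|J|$ are independent standard Gaussians; when $J=0$, use any unit vector. Those of modulus at most $\omega/\lambda$ are recruited as long as $|J|\le\lambda$. By time $\tau_0$ their mass is at least $c_\alpha Z^2\tau_0\omega/\lambda=c_\alpha$.

For small $r_-$, the event $\mathcal E$ that mass $r_-$ is recruited by time $\tau_0$ therefore has probability at least $1-\varepsilon/4$.

*Upper bound.* Let $w(\tau)$ be the mass of the examples in the window. It bounds the rate of recruitment. Lemma 3 and (13) give, for $\tau_0\le\tau\le1$,
$$\mathbb E\int_0^{\tau\wedge\tau_*}\mathcal Dw\le C_\alpha\sqrt{r_+}\,\pi_1^2\,\tau_0^{1/2}\tau^{3/2}+o_Z(1).\tag{14}$$
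We always have $\mathcal D\ge\lambda^2w$. Taking $\tau=2\tau_0$ and using the Cauchy–Schwarz inequality, the expected mass recruited by $2\tau_0$ is at most $C_\alpha r_+^{1/4}+o_Z(1)$. Taking $\tau=1$ shows that $\mathbb E\int w^2$ is bounded uniformly in $Z$.

Now fix $\tau\in[2\tau_0,1]$ and work on $\mathcal E\cap\{\tau<\tau_*\}$. The Poisson processes which start at the successive recruitments are independent. By the law of large numbers, recruits of mass at least $c_\alpha r_-\tau^2$ have had exactly two further presentations. By Lemma 4, all but a mass $o_Z(1)$ of these lie on rung 3. Hence
$$\mathcal D(\tau)\ge c_\alpha r_-\pi_1^2\tau^2,$$
except with probability $o_Z(1)$. The exceptional event contributes $o_Z(1)$ to $\mathbb E\int w$, by the bound on $\mathbb E\int w^2$.

Apply (14) on the intervals $[2^j\tau_0,2^{j+1}\tau_0]$. The expected mass recruited on $\mathcal E$ during $[2\tau_0,1]$ is at most
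$$C_\alpha\frac{\sqrt{r_+}}{r_-}\sum_{j\ge1}2^{-j/2}+o_Z(1).$$
For large $r_+$, Markov's inequality bounds by $\varepsilon/4$ the probability that $\mathcal E$ occurs and the recruited mass exceeds $r_+/2$. The last assertion of the lemma follows from the same law of large numbers. ∎

### 3.3 Derivation of the Reduced Laws

We work on the event of Lemma 5 and solve (7) with the actual cohort $A$. Lemma 2 applies because it holds for all sets simultaneously. Together with (10) and property (b) of $\Omega$, it gives
$$\sup_{\tau\le\tau_*}\big\|1_A\big(v-\ell-\bar\rho-X(W-\bar W)/Z\big)\big\|_Z=o_Z(1).\tag{15}$$
The fourth type of accident is a presentation of $\mu\in A$, at a time $\tau>1$, at which its entry in (15) exceeds $1/T$ in modulus. These accidents have expected mass $o_Z(1)$.

Outside $A$, an example without accidents has $\ell_\mu=0$. For $\mu\in A$, let $n_\mu(\sigma)$ count its presentations after recruitment, and put
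$$\zeta_\mu=\frac1T+\sup_{\sigma\le nL}\Big|\frac{n_\mu(\sigma)}T-\sigma\Big|,\qquad\Delta_\mu(\sigma)=\sup_{[0,\sigma]}\frac{|\xi^\mu\cdot(W-\bar W)|}{Z},\qquad E(\sigma)=\int_0^\sigma|J-\bar J| .$$
The last two quantities are stopped at $\tau_*/T$. By Doob's inequality, $\|1_A\zeta\|_Z$ is negligible.

In slow time, the drift of $W-\bar W$ is at most $C_\alpha\varepsilon_1|J-\bar J|+O(1/Z)$. Its martingale part has second moment $O(1/T)$. Applying Doob's inequality to each field gives
$$\sup_{[0,\sigma]}|W-\bar W|+\|1_A\Delta(\sigma)\|_Z\le C_\alpha\varepsilon_1E(\sigma)+o.\tag{16}$$
Here and below, $o$ denotes a negligible variable that does not depend on $\sigma$.

**One member of the cohort.** Let $\mu\in A$ have no accident, and suppose that $\Delta_\mu(\sigma)+\zeta_\mu\le c$ for a small constant $c$. Its presentations are at most $2\zeta_\mu$ apart in slow time. Let $\bar\ell_i$ be the affine function which agrees with $\bar\ell$ during stretch $i$.

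While $\mu$ is in stretch $i$, each presentation adds $V_i/T$ to $\ell_\mu$. Thus $\ell_\mu=\bar\ell_i+\beta_i+O(\zeta_\mu)$, with a constant offset $\beta_i$, and $\beta_1=O(\zeta_\mu)$. At these presentations, after the initial period $\tau\le1$ treated in section 3.2,
$$|v_\mu-(\bar\ell_i+\bar\rho)-\beta_i|\le\Delta_\mu+C\zeta_\mu .\tag{17}$$
By Lemma 2, the function $\bar\ell_i+\bar\rho$ increases at a rate between $V_i/2$ and $3V_i/2$, and it passes $2\pi_i$ at $\sigma_i$. So $\mu$ jumps within time $C(|\beta_i|+\Delta_\mu+\zeta_\mu)$ of $\sigma_i$. It lands near $\pi_{i+1}$, with $|\beta_{i+1}|\le C(|\beta_i|+\Delta_\mu+\zeta_\mu)$.

By induction, $\mu$ passes through the stretches in order. Its offsets and its errors in the switching times are at most $C(\Delta_\mu+\zeta_\mu)$.

Now let $\sigma_i<\sigma<\sigma_{i+1}$, with $\sigma_0=0$, and put $u=\sigma-\sigma_i$ and $u'=\sigma_{i+1}-\sigma$. We claim that every member without accidents obeys
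$$|\ell_\mu-\bar\ell|\le\Big(\frac{24L}{u}+\frac C{u'}\Big)\Delta_\mu(\sigma)+C\Big(\frac1u+\frac1{u'}\Big)\big(\Delta_\mu(\sigma_i)+\zeta_\mu\big).\tag{18}$$
If $\Delta_\mu(\sigma)+\zeta_\mu>c$, this follows from $\ell_\mu^*\le3\Pi$. Otherwise there are three cases.

* If $\mu$ is in the correct stretch, the error is at most $C(\Delta_\mu+\zeta_\mu)$.
* If it is one stretch ahead, then $u'\le C(\Delta_\mu+\zeta_\mu)$. If it is still on a rung, then $u\le C\zeta_\mu$. In both situations (18) follows from boundedness.
* If it is one stretch behind, its offset $\beta_i$ was fixed before $\sigma_i$. Then (17) at its latest presentation gives $V_iu\le2\Delta_\mu(\sigma)+C(\Delta_\mu(\sigma_i)+\zeta_\mu)$. The error is at most $|\pi_{i+1}-2\pi_i|+C(\Delta_\mu+\zeta_\mu)$, and (5) gives (18).

**The whole cohort.** We have $|J-\bar J|\le|W-\bar W|+C_\alpha\|\ell-\bar\ell1_A\|_Z$. Suppose that $E(\sigma_i)$ is negligible, as it is for $i=0$. Take the norm of (18), use (16), and recall that $\varepsilon_1$ is small in terms of $\alpha$ and $L$. This gives
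$$\frac{dE}{d\sigma}\le\Big(\frac1{4u}+\frac C{u'}\Big)E+\Big(\frac1u+\frac1{u'}\Big)o,\qquad\text{and also}\quad\frac{dE}{d\sigma}\le C .$$
The second bound gives $E(\sigma_i+\beta)\le C\beta+o$. Integrating the first from there, for fixed small $\beta,\beta'>0$, we obtain
$$E(\sigma_{i+1})\le C(\beta')\beta^{3/4}+C(\beta,\beta')\,o+C\beta' .$$
Take the limit (9), then $\beta\to0$, then $\beta'\to0$. It follows that $E(\sigma_{i+1})$ is negligible, and by induction so is $E(nL)$.

It remains to remove the stopping time. The first criterion is not met, because $\mathfrak m(A)\le r_+/2$ and accidents have negligible mass. The second was excluded in section 3.1.

For the third, consider the members which have left rung 3 by $\tau=1$. Apart from a negligible mass, they satisfy $\ell_\mu+\bar\rho\ge\frac12\min_i\pi_i$ throughout $[1,\tau_*]$. By (15), (16) and Lemma 5,
$$|J|\ge c_\alpha\|v\|_Z\ge c_\alpha'\sqrt{r_-}\min_i\pi_i-o .$$
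Taking $c_*$ to be half of the leading term excludes this criterion too. Hence $\tau_*=TnL$.

By (16) and (18), $|J-\bar J|$ is negligible, uniformly over the times at distance at least $\frac12$ from the switching times. Statement 2 of Lemma 2 now proves Theorem 1, with $t_\star=\alpha TL$. The parameters $T,\tau_0,Z,\gamma$ are fixed in this order, before $N\to\infty$. ∎

## 4 Summary of the Theory and Connection with Optimal Generalization

### 4.1 Summary of the Theory

Theorem 1 concerns the weight vector itself, so it controls all the observables of [1]. For a unit teacher vector $B$, the overlaps $Q=J^2$ and $R=J\cdot B$ are within $O(\varepsilon)$ of those of the current target. The empirical distribution $P[x,y]$ of the fields $(J\cdot\xi^\mu,B\cdot\xi^\mu)$ is within quadratic Wasserstein distance $\Lambda\varepsilon$ of that of the target. Thus every macroscopic state that a first-order algorithm can produce is approached by a fixed on-line rule, and such states can follow one another in any order.

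### 4.2 The Possible Learning Curves

Let the answers be $s=\mathcal T(B\cdot\xi,\text{noise})$, with $|B|=1$ and with $\mathcal T$ and the noise law independent of $N$. For independent standard Gaussians $z_0,z_1$, put $q_0=0$ and
$$\frac{q_{k+1}}{1-q_{k+1}}=\frac{\alpha}{1-q_k}\,\mathbb E\big[\mathbb E[z_1|z_0,s]^2\big],\qquad s=\mathcal T\big(\sqrt{q_k}\,z_0+\sqrt{1-q_k}\,z_1,\text{noise}\big).$$
Let $q_\star=\sup_kq_k$.

**Theorem 2.** *Consider (1) with Gaussian questions, $J(0)=0$ and such a teacher.*

1. *For every bounded Lipschitz rule, every fixed $t$ and every $\varepsilon>0$, we have $R^2(t)\le q_\star Q(t)+\varepsilon$ with probability tending to one.*
2. *Let $Q^\circ\ge0$ and $R^\circ$ be continuous on $[0,1]$, with $(R^\circ)^2\le q_\star Q^\circ$, and let $\varepsilon>0$. There are a smooth compactly supported rule and a time $t_1$ such that, for large $N$ and with probability at least $1-\varepsilon$,*
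$$|Q(t)-Q^\circ(t/t_1)|+|R(t)-R^\circ(t/t_1)|\le\varepsilon$$
*for all $t\le t_1$ outside a deterministic set of length at most $\varepsilon t_1$.*

We use two published results.

The first is Theorem 1 of [6] for a standard Gaussian prior. A $k$-step first-order method with Lipschitz non-linearities, which may also use independent side information for each example, has limiting squared error $|h-B|^2$ at least $1-q_k$.

The second is state evolution [15, 16]. For smooth bounded Lipschitz $g_k$, start from $h^0=0$ and $g_{-1}=0$, and iterate
$$z^k=Xh^k-\alpha^{-1}g_{k-1}(z^{k-1},s),\qquad h^{k+1}=X^*g_k(z^k,s)-\mathbb E[\partial_zg_k]\,h^k .$$
Then the overlaps $(Q_k,R_k)$ and the mean fields converge in probability. With $q=R_k^2/Q_k$, taken to be $0$ initially, the pair $(z^k,XB)$ has the limiting law of $(\sqrt{Q_k}z_0,\ \sqrt qz_0+\sqrt{1-q}\,z_1)$, and
$$R_{k+1}=\frac{\mathbb E[z_1g_k]}{\sqrt{1-q}},\qquad Q_{k+1}-R_{k+1}^2=\frac{\mathbb E[g_k^2]}{\alpha}.\tag{19}$$

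Rotation invariance lets us take $B$ uniform on the sphere. Our non-linearities are bounded, so changing a small fraction of the answers changes the outputs only slightly. This allows us to pass between a Gaussian and a unit vector $B$, and to approximate $\mathcal T$ in probability by Lipschitz functions when applying (19).

*Proof of Theorem 2.* For statement 1, apply Appendix A.2 with $U=0$. It approximates $J(t)$ in mean square by a first-order method $h$ whose side information consists of independent presentation indicators. Applying the bound of [6] to $ch$ gives $c^2Q-2cR+q_\star\ge0$ in the limit, for every real $c$. Hence $R^2\le q_\star Q$.

For statement 2, note that the iterates $h^k$ are first-order vectors. By (19),
$$\frac{R_{k+1}^2}{Q_{k+1}-R_{k+1}^2}=\frac{\alpha}{1-q}\,\frac{\mathbb E[z_1g_k]^2}{\mathbb E[g_k^2]} .$$
For a fixed bounded Lipschitz function of $(z_0,s)$, this is continuous in $q<1$. Choosing that function close to $\mathbb E[z_1|z_0,s]$ in mean square shows, by induction, that each $q_k$ is a limit of attainable values of $R^2/Q$.

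The first-order vector $X^*1$ has $R\to0$ and $Q\to1/\alpha$. Its overlap with $h^k$ is the mean field of $h^k$, which converges. Linear combinations of $X^*1$ and $h^k$ therefore approximate every pair with $R^2\le q_\star Q$. Approximate $(Q^\circ,R^\circ)$ by a step function on $n$ equal intervals and apply Theorem 1. ∎

For the generalization error $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$, put $E_\star=\pi^{-1}\arccos\sqrt{q_\star}$. Every continuous curve with values in $[E_\star,1-E_\star]$ is then a learning curve, in the approximate sense of Theorem 2. No log-concavity of the teacher is needed.

## 5 Discussion

The process (1) is single-example stochastic gradient descent, with a constant step, on the unregularized loss $-\int\mathcal G\,dx$. We have shown that, when examples are recycled, the choice of this loss alone can stand in for the memory and the schedule of a general first-order algorithm. The training set supplies both the data and the clock.

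A theory that covers all bounded rules must therefore accommodate very varied behaviour. A fixed rule can approach the AMP error, unlearn until it is worse than guessing, and recover, as often as one prescribes, provided $q_\star>0$. In our construction this is governed by a fraction $O(Z^{-2})$ of the examples, far out in the tail of $P[x,y]$, and by the finite jumps of their fields.

The results have definite limits. They cover a prescribed finite time interval and say nothing about $t\to\infty$. Between the pauses the weights make large excursions. The number of instructions can be exponential in the depth of the algorithm, so the rules are not practical proposals. We have not treated binary inputs or component-wise non-linearities on the weights. Nor do the theorems assess the closure of [1] for any particular standard rule.

Two questions seem natural. The first is how the shortest learning time of a fixed rule grows as $E_{\rm g}$ approaches $E_\star$. The second is whether batch learning with a fixed rule and no decay is also universal. Its fields move continuously, so the clock used here is not available.

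## Appendix A. Estimates for the Training Set

### A.1 The Event $\Omega$

The event $\Omega$ consists of the following statements.

**(a)** $\|X\|\le\Lambda$, $\ N/2\le|\xi^\mu|^2\le2N$ for all $\mu$, and $|K_{\mu\nu}|\le N^{-1/4}$ for $\mu\ne\nu$.

**(b)** For $N^{-1/2}\le\delta\le1$ and $|S|\le\delta p$, the submatrix $K_{SS}$ obeys $\|K_{SS}-I\|\le C_\alpha\sqrt{\delta\log({\rm e}/\delta)}$.

**(c)** The matrix with zero diagonal and off-diagonal entries $K_{\mu\nu}^2-1/N$ has operator norm at most $N^{-1/8}$.

Statements (a) and (b) follow from Gaussian tail and singular value bounds [17], with a union bound over $S$.

Statement (c) is a standard kernel matrix estimate [18]. It corresponds to the vanishing of the four-spin function in [1]. Write
$$K_{\mu\nu}^2-\frac1N=\frac1{N^2}\sum_i\big[(\xi_i^\mu\xi_i^\nu)^2-1\big]+\frac2{N^2}\sum_{i<j}\xi_i^\mu\xi_j^\mu\xi_i^\nu\xi_j^\nu .$$
The first matrix has expected squared Frobenius norm $O(1/N)$. In the expected trace of the fourth power of the second, each term with four distinct examples is $O(N^{-6})$. Each of the other $O(N^3)$ terms is $O(N^{-4})$. Markov's inequality gives (c).

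### A.2 Discretization of Time

Let $J=W+U$ follow (1). Suppose that each presentation adds $p^{-1}\xi^\mu\Phi(\xi^\mu\cdot J,s^\mu)$ to $W$, with $\Phi$ bounded and Lipschitz. Let $n_{j\mu}\in\{0,1\}$ indicate that $\mu$ is presented during $(j\beta,(j+1)\beta]$. These variables are independent. Define $\hat W_0=0$ and
$$\hat W_{j+1}=\hat W_j+X^*\big[n_j\,\Phi(X(\hat W_j+U(j\beta)),s)\big].\tag{20}$$
Then, on a bounded time interval and up to a stopping time,
$$\mathbb E|W(j\beta)-\hat W_j|^2\le C\beta .\tag{21}$$
The constant depends only on $\alpha$, $\Phi$, the interval and a bound on $\mathbb E\int\mathcal D$.

To see this, interpolate (20) by making each update at the first presentation in its block. During block $j$, the forces driving $W$ and $\hat W$ differ in squared norm by at most $C$ times the sum of three terms:

* $|J(\tau)-J(j\beta)|^2$, whose expected time integral is at most $C\beta\,\mathbb E\int\mathcal D$, by (11);
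* the fraction of examples already presented in the block, whose mean is at most $\beta$;
* $|W(j\beta)-\hat W_j|^2$.

Now (11) and Gronwall's inequality give (21).

### A.3 Proof of Lemma 4

Here $T$ and $\tau_0$ are fixed. Before $\tau_*$ we have $\|v-\ell\|_Z\le C$, which gives the bound $C/\lambda^2$. Put $S=\mathcal S(\tau)$. The set $H=S\cup\{\mu:\ell^*_\mu>0\}$ then has at most $\delta p$ elements, with $\delta\to0$ as $Z\to\infty$.

We will prove that
$$\|1_S(v-\ell)\|_Z\le\tfrac1{200}\|1_S\ell^*\|_Z+o_Z(1).\tag{22}$$
By the definition of $S$, the left side is at least $\frac1{100}\|1_S(\lambda+\ell^*)\|_Z$. So (22) implies $\lambda^2\mathfrak m(S)=o_Z(1)$, which is the lemma.

By property (b), $\|1_S(K-I)\ell\|_Z=o_Z(1)$. In view of (10), it remains to bound $1_SXW/Z$. Apply (20) with $\Phi=F/T$ and with $\tau$ as a grid point. By (12), the constant in (21) is independent of $Z$ and $\gamma$. We may thus replace $W$ by $\hat W$, and let $\beta\to0$ after $Z\to\infty$.

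The sets $S$ and $H$ and the coefficients $\ell(j\beta)$ are random, but they carry little information. The scheme (20) is Lipschitz in these coefficients, in the norm $\|\cdot\|_Z$, with a constant independent of $Z$. We may therefore restrict them to a net of fixed small mesh. The number of choices of sets and net points is at most $\exp(CN\delta\log(1/\delta))$. It suffices to treat one *deterministic* choice, with an arbitrary tolerance $\theta>0$ and a failure probability $e^{-cN}$, where $c$ is independent of $Z$.

For such a choice, let $\hat W^S$ be the scheme with the examples in $S$ removed from both the forces and $U$. It is bounded and independent of those examples. A chi-squared tail bound gives
$$\|1_SX\hat W^S/Z\|_Z\le\theta$$
with the required probability.

The difference $y_j=\hat W_j-\hat W_j^S$ obeys $y_{j+1}=y_j+T^{-1}X^*[n_jg_j]$, where $g_j$ is the difference of the two forces. The vector $g_j$ has bounded entries and is independent of $n_j$. With $M_S=\max_j\|1_S\ell(j\beta)\|_Z$, it satisfies
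$$\|g_j\|\le C_\alpha\varepsilon_1(|y_j|+M_S)+C\sqrt\delta .$$
Apply Hoeffding's inequality to $p^{-1}\sum_\mu n_{j\mu}g_{j\mu}(Xy_j)_\mu$ and to $\|n_jg_j\|^2$. In both sums the squared coefficients add up to $O(1/N)$. For any $\theta'>0$, with the required probability,
$$|y_{j+1}|^2\le|y_j|^2+\frac{2\beta\Lambda}{T}|y_j|\,\|g_j\|+\frac{\beta\Lambda^2}{T^2}\|g_j\|^2+\theta' .$$
There are at most $TnL/\beta$ blocks. Summing over them, with $\theta'$ and $\delta$ small, gives
$$\max_j|y_j|\le C_\alpha\sqrt{nL\varepsilon_1}\,M_S+\theta .$$
For the actual coefficients, $M_S\le\|1_S\ell^*\|_Z$. Since $\varepsilon_1$ is small in terms of $\alpha$ and $nL$, and $\theta$ is arbitrary, (22) follows. ∎
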